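\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Associative addition of ordered spectra: a non-commutative Frank theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix two uniformly distributed self-adjoint elements $u,v$ of a tracial von Neumann algebra, and add two compactly supported distributions with quantile functions $f,g$ by taking the distribution of $f(u)+g(v)$. No independence, symmetry or rule for mixed moments is assumed. We prove that this operation is associative if and only if it is an ordinal sum of the high temperature $c$-convolutions of Mergny and Potters, with one parameter $c\in[0,\infty]$ for each block. The case of commuting $u,v$ is a theorem of Frank on copulas. We obtain the same classification for the product of positive invertible elements, and we list the finite unitary matrices for which the addition of ordered spectra is associative. These are rigidity results: we do not construct pairs with $0<c<\infty$.
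\end{abstract}

\section{Introduction}

The spectrum of a sum of two self-adjoint matrices depends on the two spectra and on the relative position of the eigenvectors. If we fix this position, that is a unitary matrix $\mathbf U$, and list eigenvalues in increasing order, we get a binary operation on spectra:
\begin{equation}\label{eq:matrix}
a\oplus b:=\text{ordered eigenvalues of }\ \Diag(a)+\mathbf U\Diag(b)\mathbf U^* .
\end{equation}
In large dimension, a random permutation matrix gives the classical convolution and a Haar unitary matrix gives the free convolution. Both are associative. \emph{Which other positions of the eigenvectors give an associative operation?}

To state the question directly in the limit, let $M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. A \emph{non-commutative copula} is a pair of self-adjoint elements $u,v\in M$, each uniformly distributed on $[0,1]$. We identify compactly supported distributions with their quantile functions. These form the cone $\Q$ of bounded non-decreasing functions on $(0,1)$, modulo null sets. Writing $\lambda(X)\in\Q$ for the quantile function of a self-adjoint $X\in M$, we set
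\begin{equation}\label{eq:def}
f\oplus g:=\lambda\big(f(u)+g(v)\big),\qquad f,g\in\Q .
\end{equation}

If $u$ and $v$ commute, their joint law is an ordinary copula and the answer is due to Frank \cite{Frank}: the operation is associative exactly when the copula is an ordinal sum of independent blocks. In the non-commutative setting, the classifications of Speicher \cite{Speicher} and Muraki \cite{Muraki} start from a universal rule for mixed moments, valid for all algebras, and ask for this rule to be associative. They do not apply to \eqref{eq:def}, where there is one arbitrary pair and only a spectrum is passed from one addition to the next. A particular family of pairs, the $t$-free ones, was studied by Benaych-Georges and L\'evy \cite{BGL}, who showed that it does not have cumulants of all orders for $0<t<\infty$.

Our answer involves an operation of a different origin. From the rank one HCIZ integral in the regime $N\beta/2\to c$, Mergny and Potters \cite{MP} obtained the \emph{$c$-convolution} $\oplus_c$, which goes from the classical convolution at $c=0$ to the free one at $c=\infty$. It was also derived by Benaych-Georges, Cuenca and Gorin \cite{BGCG}, and Mergny \cite{Mergny} recently proved that it preserves positivity. Its definition involves no operators. We show that it is nevertheless the only possible building block of an associative operation \eqref{eq:def}, see Table \ref{tab}.

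\begin{table}[htb]
\centering
\begin{tabular}{|c||c|}
\hline
Commutative case \cite{Frank} & Tracial case\\
\hline
two uniform random variables & two uniform self-adjoint elements\\
blocks separated by common events & blocks separated by common projections\\
classical convolution on each block & a $c$-convolution on each block\\
\hline
\end{tabular}
\caption{Associative operations of the form \eqref{eq:def}.}\label{tab}
\end{table}

The common cuts of $u$ and $v$ form the set
\[
S:=\{s\in[0,1]:\ \one_{(0,s)}(u)=\one_{(0,s)}(v)\},
\]
which is closed and contains $0$ and $1$. A \emph{block} is a connected component $I=(s,s')$ of $[0,1]\setminus S$, and we write $f_I(x):=f(s+(s'-s)x)$.

\begin{theorem}\label{th:main}
Let $(u,v)$ be a non-commutative copula. The operation \eqref{eq:def} is associative on $\Q$ if and only if there are numbers $c_I\in[0,\infty]$, one for each block, such that for all $f,g\in\Q$
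\begin{equation}\label{eq:ordinal}
\boxed{\ f\oplus g=f+g\ \text{ a.e. on } S,\qquad (f\oplus g)_I=f_I\oplus_{c_I}g_I\ \text{ for each block } I.\ }
\end{equation}
If this holds and $S=\{0,1\}$, then for all bounded measurable real functions $f,g$, monotone or not, the distribution of $f(u)+g(v)$ is the $c$-convolution of those of $f(u)$ and $g(v)$, with $c=c_{(0,1)}$.
\end{theorem}

We call \eqref{eq:ordinal} an \emph{ordinal sum} of $c$-convolutions. For example, $u=v$ gives the addition of quantile functions. The direct sum of an independent pair on $(0,\frac12)$ and a free pair on $(\frac12,1)$ adds the lower halves of two spectra classically and the upper halves freely. The theorem shows that associativity always forces commutativity. When there is a single block it also forces the existence of cumulants, and the invariance of the result under any relabelling of the eigenvalues.

The proof goes through the moments of $f\oplus g$ in increasing order. The second moment produces the blocks and the fourth one produces $c$. A Ward identity shows that the first moment which disagrees with $\oplus_c$ does so through a functional that is additive for $\oplus$. A priori such a functional can be any polynomial in the quantile function, and the main work is to show that it is a $c$-cumulant. The next moment then gives a contradiction.

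Section \ref{sec:review} collects the known facts we use, and Section \ref{sec:low} treats the moments of order two and four. Section \ref{sec:finite} solves the finite problem \eqref{eq:matrix}, where the finite free convolution appears; it is not needed afterwards. Section \ref{sec:heat} identifies the additive functionals. In Section \ref{sec:end} we finish the proof of Theorem \ref{th:main} and derive its multiplicative version.

\section{Notations and known results on the $c$-convolution}\label{sec:review}

\subsection{Quantile functions}

We write $A=f(u)$, $B=g(v)$, $m_n(f)=\int_0^1f^n$ and $\Var=m_2-m_1^2$. We use H\"older's inequality for the norms $\|X\|_p=\tau(|X|^p)^{1/p}$, and Weyl's inequality $\|\lambda(X)-\lambda(Y)\|_\infty\le\|X-Y\|$, see \cite{FK}. Thus $\oplus$ is continuous for the sup norm. It commutes with positive dilations, and $f\oplus a=a\oplus f=f+a$ for a constant $a$.

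The space $\V=\Q-\Q$ of functions of bounded variation is an algebra, dense in $L^p$ for $p<\infty$. A \emph{polynomial of degree $h$} on $\V$ is a map $\varphi(f)=\Phi(f,\dots,f)$ with $\Phi$ symmetric and $h$-linear. Polynomials on $\V\times\V$ and their bidegrees are defined in the same way. A polynomial identity which holds on $\Q$ holds on $\V$. We say that $\varphi$ is \emph{tame} if
\[
|\Phi(f_1,\dots,f_h)|\le C\prod_i\|f_i\|_{p_i}\qquad\text{whenever }\sum_i 1/p_i=1 .
\]
The \emph{defect} of a functional $\varphi$ on $\Q$ is
\[
\partial\varphi(f,g):=\varphi(f\oplus g)-\varphi(f)-\varphi(g),
\]
and $\varphi$ is \emph{additive} if $\partial\varphi=0$.

\subsection{Markov-Krein transform and $c$-cumulants}

Let $0<c<\infty$, let $\mu$ have finite moments of all orders, and put $L_\mu(z)=\int\log(z-x)\,d\mu(x)$. The \emph{Markov-Krein transform} (MKT) of $\mu$ is the law of the mean $X$ of a Dirichlet process with parameter $c\mu$. It satisfies \cite{LR}
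\begin{equation}\label{eq:MK}
\E(z-X)^{-c}=e^{-cL_\mu(z)}
\end{equation}
in the upper half-plane $\mathbb C^+$, and for real $z$ to the right of the support of $\mu$. The variable $X$ lies in the closed convex hull of this support. The MKT is injective and commutes with affine maps. With $(c)_n=c(c+1)\cdots(c+n-1)$, the numbers $\xi_n=\E X^n/n!$ and the \emph{$c$-cumulants} $\kappa_n$ are given by \cite{MP}
\begin{equation}\label{eq:cum}
\sum_{n\ge0}(c)_n\,\xi_n\,y^n=\exp\Big(c\sum_{n\ge1}\frac{m_n}{n}y^n\Big),\qquad
\log\sum_{n\ge0}\xi_nt^n=\sum_{n\ge1}\frac{\kappa_n\,t^n}{n\,(c+1)_{n-1}} .
\end{equation}
The MKT of $\mu\oplus_c\nu$ is by definition the classical convolution of the two MKTs. By \cite[Proposition 3.5]{Mergny}, this defines an operation on compactly supported probability measures, and it is clearly associative. For $c=0$ and $c=\infty$ we use the classical and the free convolution, with their usual cumulants.

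For every $c\in[0,\infty]$, the cumulant $\kappa_n$ equals $m_n$ plus a polynomial of weight $n$ in the lower moments. It adds under $\oplus_c$, and it is shift invariant for $n\ge2$. The first three cumulants do not depend on $c$, while
\begin{equation}\label{eq:k4}
\kappa_4^{(c)}=\kappa_4^{(0)}+(1-\theta)\Var^2,\qquad\theta:=\frac1{c+1}\in[0,1].
\end{equation}
The set of vectors $(\kappa_1(f),\dots,\kappa_h(f))$, $f\in\Q$, has non-empty interior in $\mathbb R^h$. Indeed, on step functions with $h$ distinct values and equal steps, the Jacobian of $(m_1,\dots,m_h)$ is a non-zero multiple of a Vandermonde determinant.

\section{The moments of order two and four}\label{sec:low}

From here until the end of the proof of Theorem \ref{th:main}, we assume that $\oplus$ is associative.

\subsection{Defects of equal bidegree}

Computing $\varphi(f\oplus g\oplus k)$ in two ways, we see that any defect $D=\partial\varphi$ satisfies the cocycle identity familiar from formal group laws \cite{Lazard}:
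\begin{equation}\label{eq:cocycle}
D(f\oplus g,k)-D(g,k)=D(f,g\oplus k)-D(f,g).
\end{equation}

\begin{lemma}\label{lem:bi}
If a defect $D$ is a polynomial of bidegree $(h,h)$ with $h\ge1$, continuous for the sup norm, then it is additive in each variable.
\end{lemma}

\begin{proof}
Call $F(f,g,k)$ the common value in \eqref{eq:cocycle}. The left side shows that $F$ is positively homogeneous of degree $h$ in $k$, and the right side shows the same in $f$. Its total degree is $2h$. Hence $F(f,tg,k)$ does not depend on $t>0$. Letting $t\to0$ gives $F(f,g,k)=D(f,k)$, which is the claim.
\end{proof}

\subsection{The second moment and the blocks}

We call $(u,v)$ \emph{uncorrelated} if $\tau(f(u)g(v))=m_1(f)m_1(g)$ for all $f,g\in\V$. For a block $I=(s,s')$, the projection $e_I=\one_I(u)=\one_I(v)$ commutes with $u$ and $v$. The elements $e_I(u-s)/|I|$ and $e_I(v-s)/|I|$ form a non-commutative copula in $(e_IMe_I,\tau/|I|)$. We denote its operation by $\oplus_I$.

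\begin{proposition}\label{prop:blocks}
We have $f\oplus g=f+g$ a.e. on $S$, and $(f\oplus g)_I=f_I\oplus_Ig_I$. The copula of each block is uncorrelated, and $\oplus_I$ is associative.
\end{proposition}

\begin{proof}
For $s\in S\cap(0,1)$, the projection $e=\one_{(0,s)}(u)$ commutes with $A$ and $B$, and
\[
(A+B)e\le(f+g)(s-)\,e,\qquad (A+B)(1-e)\ge(f+g)(s+)\,(1-e).
\]
So the lowest fraction $s$ of the spectrum of $A+B$ is carried by $e$. This gives $(f\oplus g)(s)=f(s)+g(s)$ when the three functions are continuous at $s$. Applied at the ends of $I$, it gives the second formula. Every element of $\Q$ is of the form $f_I$, so $\oplus_I$ is associative.

The defect of $m_2$ is $2\tau(f(u)g(v))$, which is additive in $g$ by Lemma \ref{lem:bi}. Put $g_0=g$ and $g_{j+1}=\frac12(g_j\oplus g_j)$. Then $\tau(f(u)g_j(v))$ does not depend on $j$, we have $\|g_j\|_\infty\le\|g\|_\infty$, and the parallelogram identity gives
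\[
\|g_j\|_2^2-\|g_{j+1}\|_2^2=\tfrac14\|g_j(u)-g_j(v)\|_2^2 .
\]
The right side is therefore summable. By Helly's theorem a subsequence of $(g_j)$ converges in $L^2$ to some $\hat g\in\Q$, and $\hat g(u)=\hat g(v)$. Hence
\[
\tau(f(u)g(v))=\int f\hat g\qquad(f\in\V).
\]
Each set $\{\hat g\le y\}$ is a.e. an interval $(0,s)$, and $s\in S$ because $\hat g(u)=\hat g(v)$. So $\hat g$ is constant on each block $I$. Taking $f=\one_I$ shows that this constant is the mean of $g$ on $I$. Taking any $f$ supported in $I$ then shows that the block is uncorrelated.
\end{proof}

For commuting $u,v$, uncorrelated means independent, and we have recovered Frank's theorem. In general it is only a condition on second moments. \emph{We may now assume that $(u,v)$ is uncorrelated}, and we have to show that $\oplus=\oplus_c$ for some $c$.

\subsection{Additive quadratic forms}

\begin{lemma}\label{lem:quad}
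An additive quadratic form $\varphi(f)=\Phi(f,f)$ which is bounded on $L^2$ is a multiple of the variance.
\end{lemma}

\begin{proof}
Since $\varphi(f+a)=\varphi(f)+a^2\varphi(1)$ for constants $a$, we have $\Phi(\cdot,1)=0$.

\emph{Step 1: splitting degenerate eigenvalues.} Cut $(0,1)$ into consecutive intervals $J_1,\dots,J_r$, put $e_i=\one_{J_i}(u)$, and let $f$ take the values $a_1<\dots<a_r$ on them. Let $g\in\Q$ have mean zero. The element $K=\sum_{i\ne j}e_iBe_j/(a_i-a_j)$ is skew-adjoint, and in operator norm
\[
e^{tK}(A+tB)e^{-tK}=A+t\sum_ie_iBe_i+O(t^2).
\]
So $f\oplus tg=f+t\tilde g+O(t^2)$ as $t\downarrow0$, where $\tilde g$ is given on $J_i$ by the rescaled quantile function of $e_iBe_i$ in $e_iMe_i$. Note that $\|\tilde g\|_\infty\le\|g\|_\infty$, and that $\tilde g$ has mean zero on each $J_i$ because the pair is uncorrelated. Additivity reads $\varphi(f\oplus tg)=\varphi(f)+t^2\varphi(g)$, and therefore
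\begin{equation}\label{eq:orth}
\Phi(f,\tilde g)=0 .
\end{equation}
Since $\tilde g$ does not depend on the $a_i$, this holds for every $f$ which is constant on the $J_i$.

\emph{Step 2: isolating one interval.} Put $p_s=\one_{(s,1)}$ and fix $\alpha\in(0,1)$. Let $J$ be an open subinterval of $(0,\alpha)$ or of $(\alpha,1)$, and put $e=\one_J(u)$. Choose $g=p_{1-\delta}-\delta$ with $0<\delta<|J|$. The element $e\,p_{1-\delta}(v)\,e$ has trace $\delta|J|>0$, and its support projection has trace at most $\delta$. It is thus not a multiple of $e$. So $\gamma=\tilde g|_J$ is non-decreasing, non-constant and of mean zero.

Take partitions which have $J$ as a cell and $\alpha$ as a cut point, and whose other cells have maximal length tending to zero. Then $\tilde g\to\gamma\one_J$ weakly in $L^2$, and \eqref{eq:orth} gives $\Phi(p_\alpha,\gamma\one_J)=0$.

\emph{Step 3: a mean value property.} Write $\Phi(p_\alpha,f)=\int\psi f$ with $\psi\in L^2$, and let $R(s)=\Phi(p_\alpha,p_s)=\int_s^1\psi$. Let $R_J$ be the affine function equal to $R$ at the ends of $J$. Integration by parts gives
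\[
\int_J(R-R_J)\,d\gamma=\int_J\psi\gamma=0 .
\]
As $d\gamma$ is a non-zero positive measure on $J$, the continuous function $R-R_J$ vanishes somewhere in $J$. This is true for every such $J$, and it forces $R=R_J$ on $J$. Otherwise a component $J'$ of $\{R\neq R_J\}\cap J$ would have $R_{J'}=R_J$ and would violate the property.

So $R$ is affine on $[0,\alpha]$ and on $[\alpha,1]$, and it vanishes at $0$ and $1$. This means that $\Phi(p_\alpha,p_s)=C_\alpha(\min(\alpha,s)-\alpha s)$. By symmetry of $\Phi$, the constant $C_\alpha$ does not depend on $\alpha$. Finally, $\min(\alpha,s)-\alpha s$ is the covariance of $p_\alpha$ and $p_s$, and these functions span a dense subspace of $L^2$.
\end{proof}

\subsection{The fourth moment and the temperature}

\begin{proposition}\label{prop:theta}
There is $\theta\in[0,1]$ such that, for all $f,g\in\V$,
\begin{equation}\label{eq:comm}
\boxed{\ \|AB-BA\|_2^2=2(1-\theta)\Var(f)\Var(g).\ }
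\end{equation}
For $c=1/\theta-1\in[0,\infty]$, the first four moments of $f\oplus g$ and $f\oplus_cg$ agree.
\end{proposition}

\begin{proof}
Expand $\tau((A+B)^n)$. As the pair is uncorrelated, the first three moments are those of the classical convolution. The fourth differs from the classical one by
\[
2\tau(ABAB)-2\tau(A^2B^2)=-\|AB-BA\|_2^2 .
\]
This is the defect of $\kappa_4^{(0)}$. It has bidegree $(2,2)$, and it is bounded on $L^2$ in each variable when the other is fixed. Lemmas \ref{lem:bi} and \ref{lem:quad} give \eqref{eq:comm} for some real $\theta\le1$. If $A$ and $B$ are projections of trace $\varepsilon$, then
\[
0\le\tau(ABAB)=\varepsilon^2-(1-\theta)\varepsilon^2(1-\varepsilon)^2,
\]
and $\varepsilon\to0$ gives $\theta\ge0$. The last claim follows from \eqref{eq:k4}.
\end{proof}

\section{Finite matrices and the finite free convolution}\label{sec:finite}

In finite dimension, the two moments treated so far already settle the question.

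\begin{theorem}\label{th:matrix}
For an $N\times N$ unitary matrix $\mathbf U$, the operation \eqref{eq:matrix} on non-decreasing vectors is associative if and only if $\mathbf U$ is block diagonal, where each block has a size $n\le3$ and has all its entries of modulus $n^{-1/2}$. On such a block the operation is the finite free convolution of degree $n$ of \cite{MSS}.
\end{theorem}

\begin{proof}
The proofs of Lemma \ref{lem:bi} and Proposition \ref{prop:blocks} apply to non-decreasing vectors, with $\tau$ the normalized trace. The cuts are now the integers $s$ such that $\mathbf U$ commutes with the projection on the first $s$ coordinates. So we are reduced to one uncorrelated block, which means $|U_{ij}|^2=1/N$, and we may take $N\geq2$. As in Proposition \ref{prop:theta}, the form $\|AB-BA\|_2^2$ is additive in each variable.

Let $\Phi$ be the bilinear form of an additive quadratic form on $\mathbb R^N$. Apply Step 1 of Lemma \ref{lem:quad} to the partition whose only non-trivial cell is $\{i,i+1\}$, with $b$ the centered version of $(0,\dots,0,1)$. Then $\tilde b$ equals $(-1/N,1/N)$ on this cell and vanishes elsewhere. By \eqref{eq:orth}, $\Phi(\cdot,\tilde b)$ vanishes on the hyperplane $\tilde b^\perp$, so $\tilde b$ is an eigenvector of $\Phi$. The vectors obtained for consecutive $i$ are not orthogonal, so they share their eigenvalue. Since $\Phi(\cdot,1)=0$, the form is a multiple of the variance.

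It follows that $\|AB-BA\|_2^2$ is a multiple of $\Var(a)\Var(b)$. Taking the coefficient of $a_1a_2$, we find that
\[
N^2|B_{12}|^2=\Big|\sum_j\zeta_jb_j\Big|^2,\qquad\zeta_j:=NU_{1j}\overline{U_{2j}},
\]
is symmetric in $b$. The $\zeta_j$ have modulus one, so $|\zeta_j-\zeta_k|$ is the same for all $j\neq k$. This distance is not zero, because $\sum_j\zeta_j=0$. The plane contains at most three equidistant points, hence $N\le3$.

Conversely, a block diagonal matrix acts block by block. On an uncorrelated block the mean, the variance and the third central moment add, as they do for the finite free convolution. They determine a spectrum of size at most three.
\end{proof}

\paragraph{Remark:} Large matrices can still be asymptotically associative, and this is covered by Theorem \ref{th:main}. Let $\mathbf U_N$ be any random unitary matrices, $u_N=\Diag(i/(N+1))$ and $v_N=\mathbf U_Nu_N\mathbf U_N^*$. Along a subsequence all expected normalized traces of words in $u_N,v_N$ converge, and the GNS construction gives a non-commutative copula. Approximating $f$ and $g$ by polynomials in $L^2$, we see that the mean spectral measure of $f(u_N)+g(v_N)$ converges to $f\oplus g$ along this subsequence.

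\section{Additive functionals and the high temperature heat flow}\label{sec:heat}

We return to an uncorrelated non-commutative copula, with $\theta$ and $c$ given by Proposition \ref{prop:theta}. From now on $\kappa_n$ denotes the cumulants for this value of $c$. The aim of this section is the following result. For the classical convolution, a characterization of cumulants in this spirit is due to Mattner \cite{Mattner}. The difficulty here is that we know only four moments of the operation.

\begin{proposition}\label{prop:add}
Let $\varphi$ be a tame additive polynomial of degree $h\ge3$. Then $\varphi(f)$, for $f\in\Q$, depends only on $m_1(f),\dots,m_h(f)$. If $\kappa_1,\dots,\kappa_h$ are additive for $\oplus$, then $\varphi$ is a multiple of $\kappa_h$.
\end{proposition}

\subsection{The heat flow}

Equation \eqref{eq:comm} is enough to determine the effect of many small additions. Let $b=\mathrm{sign}(x-\frac12)\in\Q$ and $B=b(v)$. Polarizing \eqref{eq:comm} gives $\tau(A^iBA^jB)=\theta m_{i+j}+(1-\theta)m_im_j$, where the moments are those of $f$. Also $\tau(A^{n-1}B)=0$. Hence, for $0<t\le1$,
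\begin{gather*}
m_n(f\oplus tb)=m_n+t^2R_n+O\big(t^3(1+\|f\|_n^n)\big),\\
R_n:=\frac n2\Big(\theta(n-1)m_{n-2}+(1-\theta)\sum_{i+j=n-2}m_im_j\Big),
\end{gather*}
with $R_1=0$ and a constant depending only on $n$.

Define $f_0=f$ and $f_{j+1}=f_j\oplus N^{-1/2}b$ for $j<N$. For even $n$, each step multiplies $1+m_n$ by at most $1+C_n/N$. So each moment of $f_j$ is bounded in terms of its order and of $\|f\|_\infty$. By induction on $n$, the moments of $f_{\lfloor sN\rfloor}$ converge, uniformly in $s\in[0,1]$, to the solution of the triangular system $dm_n/ds=R_n$. For the formal series $L=\log z-\sum_n m_n/(nz^n)$, this system reads
\[
\partial_sL=\frac\theta2L''-\frac{1-\theta}2(L')^2 .
\]
For $c=0$ it is the heat equation, and for $c=\infty$ it is the equation of the free convolution with a semicircle law. Otherwise $e^{-cL}$ solves $\partial_sU=\frac\theta2U''$, because $c\theta=1-\theta$. This linearization is known for Dyson's Brownian motion at high temperature \cite{NTT}.

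Let $\mu$ be the law of $f$, let $\rho$ be a weak limit point of the laws of $f_N$, and let $Z$ be a standard Gaussian variable. For $c=0$, the moments identify $\rho$ as $\mu*\mathrm{Law}(Z)$. For $c=\infty$, they identify it as $\mu\boxplus\sigma$, with $\sigma$ the semicircle law of variance one. For $0<c<\infty$, let $X$ be independent of $Z$ and distributed as the MKT of $\mu$. The MKT of $\rho$ has the moments of $X+\sqrt\theta Z$, whose law is determined by its moments. So
\begin{equation}\label{eq:rho}
e^{-cL_\rho(z)}=\E\Psi(z-X),\qquad\Psi(z):=\E(z-\sqrt\theta Z)^{-c}.
\end{equation}
In each case $\rho$ is unique, and we write $Hf$ for its quantile function. The moment bounds give $f_N\to Hf$ in every $L^p$ with $p<\infty$. A tame $\varphi$ extends continuously to $L^h$, and additivity gives $\varphi(f_N)=\varphi(f)+N^{1-h/2}\varphi(b)$. Since $h\ge3$,
\begin{equation}\label{eq:conserved}
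\boxed{\ \varphi(Hf)=\varphi(f).\ }
\end{equation}

\subsection{A smoothing estimate}

For the classical heat flow, sharp estimates of the following type are given in \cite{CNW}.

\begin{lemma}\label{lem:smooth}
If $f,\bar f\in\Q$ have the same first $h\geq1$ moments, then $\|H(\varepsilon f)-H(\varepsilon\bar f)\|_1=O(\varepsilon^{h+1})$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Let $\rho,\bar\rho$ be the laws of $H(\varepsilon f),H(\varepsilon\bar f)$. The $L^1$ distance of two quantile functions equals that of the distribution functions, and $\mathrm{Im}\,L_\rho(x+i0)=\pi\rho((x,\infty))$ for a.e. $x$. So it is enough to prove that, for small $\varepsilon$,
\begin{equation}\label{eq:L}
|L_\rho(z)-L_{\bar\rho}(z)|\le C\varepsilon^{h+1}(1+|z|)^{-h-1}\qquad(z\in\mathbb C^+).
\end{equation}

\emph{Case $0<c<\infty$.} In the Gaussian integral defining $\Psi$, move the integration variable from $y$ to $y-i$. The modulus of the density is multiplied by a constant. Moreover $|z-y+i|\ge1$, and hence $1+|z|\le(3+|y|)|z-y+i|$. This gives
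\[
|\Psi^{(n)}(z)|\le C_n(1+|z|)^{-c-n}\qquad(z\in\mathbb C^+).
\]
The MKTs $X,\bar X$ of the laws of $f,\bar f$ are bounded, and by \eqref{eq:cum} they have the same first $h$ moments. Taylor's formula gives
\[
|\E\Psi(z-\varepsilon X)-\E\Psi(z-\varepsilon\bar X)|\le C\varepsilon^{h+1}(1+|z|)^{-c-h-1}.
\]
By Jensen's inequality, $|e^{-cL_\rho(z)}|\ge(|z|+\int|x|\,d\rho)^{-c}\ge(|z|+C)^{-c}$. With \eqref{eq:rho} we get
\[
\big|e^{c(L_\rho(z)-L_{\bar\rho}(z))}-1\big|\le C\varepsilon^{h+1}(1+|z|)^{-h-1}\le\tfrac12 .
\]
The function $L_\rho-L_{\bar\rho}$ is continuous on $\mathbb C^+$ and tends to zero at $i\infty$. We may therefore take the principal logarithm, which gives \eqref{eq:L}.

\emph{Case $c=0$.} Here $L_\rho(z)=\int_0^1\Psi(z-\varepsilon f)$ with $\Psi(z)=\E\log(z-Z)$. The same shift gives $|\Psi^{(n)}(z)|\le C_n(1+|z|)^{-n}$ for $n\ge1$, and Taylor's formula gives \eqref{eq:L}.

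\emph{Case $c=\infty$.} Let $\mu_0,\mu_1$ be the laws of $\varepsilon f,\varepsilon\bar f$. Put $\mu_r=(1-r)\mu_0+r\mu_1$ and $\rho_r=\mu_r\boxplus\sigma$. By subordination \cite{Biane}, the point $\omega=z-L_{\rho_r}'(z)\in\mathbb C^+$ satisfies $z=\omega+L_{\mu_r}'(\omega)$. Taking imaginary parts gives $\int|\omega-x|^{-2}d\mu_r<1$. Hence $|z-\omega|\le1$, and $|\omega|\ge\frac12$ for small $\varepsilon$, so that $1+|z|\le5|\omega|$. Also $1+L_{\mu_r}''(\omega)\ne0$, so $\omega$, which is continuous in $r$, is differentiable in $r$. Comparing derivatives in $z$ and the behavior at infinity, we have
\[
L_{\rho_r}(z)=L_{\mu_r}(\omega)+\tfrac12(z-\omega)^2 .
\]
The right side is stationary in $\omega$. Thus $\partial_rL_{\rho_r}(z)=L_{\mu_1}(\omega)-L_{\mu_0}(\omega)$, which is $O((\varepsilon/|\omega|)^{h+1})$ because the first $h$ moments agree. Integrating over $r\in[0,1]$ gives \eqref{eq:L}.
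\end{proof}

\subsection{Identification of the additive functionals}

\begin{proof}[Proof of Proposition \ref{prop:add}]
Let $f,\bar f$ have the same first $h$ moments. Choose $p\in(1,2)$ so close to $1$ that $\eta=2/p-1$ satisfies $\eta(h+1)>h$. The functions $H(\varepsilon f)$ and $H(\varepsilon\bar f)$ are bounded in each $L^r$, $r<\infty$, uniformly for $\varepsilon\le1$. We use \eqref{eq:conserved}, tameness, the inequality $\|\cdot\|_p\le\|\cdot\|_1^\eta\|\cdot\|_2^{1-\eta}$ and Lemma \ref{lem:smooth}:
\[
\varepsilon^h|\varphi(f)-\varphi(\bar f)|=|\varphi(H(\varepsilon f))-\varphi(H(\varepsilon\bar f))|\le C\|H(\varepsilon f)-H(\varepsilon\bar f)\|_p=O(\varepsilon^{\eta(h+1)}).
\]
Hence $\varphi(f)=\varphi(\bar f)$, and we can write $\varphi=\chi(\kappa_1,\dots,\kappa_h)$.

Suppose that these cumulants are additive. Their joint range is then a subsemigroup of $\mathbb R^h$ with non-empty interior, on which $\chi$ is additive. Taking differences, we extend $\chi$ to an additive map on $\mathbb R^h$. It satisfies $\chi(tx_1,\dots,t^hx_h)=t^h\chi(x)$ for $t>0$. On the $j$-th axis, $t=2$ gives $2^j\chi=2^h\chi$, so $\chi$ vanishes there if $j<h$. On the last axis the same relation shows that $\chi$ is linear.
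\end{proof}

\section{From associativity to the $c$-convolution}\label{sec:end}

\subsection{A Ward identity}

Let $P_n(f,g)=\tau((A+B)^n)$, and let $P_n^{c}(f,g)$ be the polynomial in the moments of $f$ and $g$ which gives $m_n(f\oplus_cg)$. Both are polynomials of degree $n$ on $\V\times\V$. Define
\[
\mathsf D\varphi(f):=\frac d{dt}\Big|_{t=0}\varphi(f+tf^2),
\]
and write $\mathsf D_f,\mathsf D_g$ when there are two variables. Let $\mathsf E$ be the derivation which multiplies a term of bidegree $(i,j)$ by $i-j$.

\begin{lemma}\label{lem:ward}
For every $c\in[0,\infty]$, both sequences $(P_n)$ and $(P_n^c)$ satisfy
\begin{equation}\label{eq:ward}
\boxed{\ \frac{\mathsf EP_{n+1}}{n+1}=\frac{(\mathsf D_f-\mathsf D_g)P_n}{n}\qquad(n\ge1).\ }
\end{equation}
Moreover, there are constants $w_{ij}=w_{ji}>0$ such that
\begin{equation}\label{eq:Dk}
\mathsf D\kappa_h=h\,\kappa_{h+1}+h\sum_{\substack{i+j=h+1\\ i,j\ge1}}w_{ij}\,\kappa_i\kappa_j .
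\end{equation}
\end{lemma}

\begin{proof}
For $P_n$, the two sides of \eqref{eq:ward} are $\tau((A-B)(A+B)^n)$ and $\tau((A^2-B^2)(A+B)^{n-1})$. They agree by cyclicity of the trace, since
\[
(A-B)(A+B)+(A+B)(A-B)=2(A^2-B^2).
\]
Applied to an independent pair and to a free pair, this also covers $P_n^0$ and $P_n^\infty$.

Let $0<c<\infty$. From $\mathsf Dm_n=nm_{n+1}$ and \eqref{eq:cum} we get
\begin{equation}\label{eq:Dxi}
\mathsf D\xi_n=(n+1)(c+n)\,\xi_{n+1}-c\,m_1\xi_n .
\end{equation}
By the definition of $\oplus_c$,
\[
\Gamma:=\exp\Big(c\sum_{n\ge1}\frac{P_n^c}ny^n\Big)=\sum_{i,j\ge0}(c)_{i+j}\,\xi_i(f)\,\xi_j(g)\,y^{i+j}.
\]
Since $i(c+i-1)-j(c+j-1)=(i-j)(c+i+j-1)$, equation \eqref{eq:Dxi} gives
\[
(\mathsf D_f-\mathsf D_g)\Gamma=y^{-1}\mathsf E\Gamma-c\,(m_1(f)-m_1(g))\,\Gamma .
\]
Dividing by $c\Gamma$ and taking the coefficient of $y^n$ proves \eqref{eq:ward}.

For $K(t)=\log\sum_n\xi_nt^n$, equation \eqref{eq:Dxi} reads $\mathsf DK=t(K''+K'^2)+cK'-cm_1$. This is also true at $c=0$, with $\xi_n=m_n/n!$. The coefficient of $t^h$ gives \eqref{eq:Dk} with
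\[
w_{ij}=\frac{(c+1)_{i+j-2}}{(c+1)_{i-1}(c+1)_{j-1}} .
\]
For $c=\infty$ we have $\mathsf D\kappa_h=h\,\kappa_h(A^2,A,\dots,A)$ in terms of multilinear free cumulants. By the formula for products as entries \cite[Theorem 11.12]{NS}, the last cumulant equals $\kappa_{h+1}+\sum_{i+j=h+1}\kappa_i\kappa_j$. This is \eqref{eq:Dk} with $w_{ij}=1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

An operation of the form \eqref{eq:ordinal} is associative, because each $\oplus_c$ is. For the converse, Proposition \ref{prop:blocks} reduces us to an uncorrelated pair, with $c$ given by Proposition \ref{prop:theta}. Put $\Delta_n=P_n-P_n^c$. Suppose that these polynomials do not all vanish, and let $n$ be the first index with $\Delta_n\ne0$. We know that $n\ge5$.

\emph{Order $n$.} By \eqref{eq:ward}, $\mathsf E\Delta_n=0$. So $n=2h$ with $h\ge3$, and $\Delta_n$ has bidegree $(h,h)$. The cumulants $\kappa_j$ with $j<n$ are additive for $\oplus$, and $\partial\kappa_n=\Delta_n$. By Lemma \ref{lem:bi}, $\Delta_n$ is additive in each variable. It is a linear combination of traces of words and of products of moments, all of bidegree $(h,h)$, so H\"older's inequality shows that it is tame in each variable. Applying Proposition \ref{prop:add} in each variable gives
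\[
\Delta_n(f,g)=a\,\kappa_h(f)\,\kappa_h(g),\qquad a\ne0,
\]
on $\Q\times\Q$, and hence on $\V\times\V$.

\emph{Order $n+1$.} The operator $\mathsf E$ is injective in odd degree. It acts as $+1$ on $\mathsf D_f\Delta_n$ and as $-1$ on $\mathsf D_g\Delta_n$. With $\ell=\mathsf D\kappa_h$, equation \eqref{eq:ward} therefore gives
\[
\Delta_{n+1}(f,g)=\frac{(n+1)a}n\big(\ell(f)\kappa_h(g)+\kappa_h(f)\ell(g)\big).
\]
We now restrict to functions of mean zero, which are stable under $\oplus$. The moment $m_n$ enters $\kappa_{n+1}$ only through the product $m_nm_1$, so on these functions $\partial\kappa_{n+1}=\Delta_{n+1}$. We insert this in \eqref{eq:cocycle}. Since $\kappa_h$ is additive, what remains is
\begin{equation}\label{eq:obstruction}
\partial\ell(f,g)\,\kappa_h(k)=\kappa_h(f)\,\partial\ell(g,k).
\end{equation}
As $h+1<n$, all the cumulants in \eqref{eq:Dk} are additive, and so
\[
\partial\ell(f,g)=2h\sum_{\substack{i+j=h+1\\ i,j\ge2}}w_{ij}\,\kappa_i(f)\,\kappa_j(g).
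\]
Replace $f$ by $tf$ in \eqref{eq:obstruction}. The right side is a multiple of $t^h$, and $h\ge3$. The coefficient of $t^2$ thus gives
\[
\kappa_2(f)\,\kappa_{h-1}(g)\,\kappa_h(k)=0
\]
for all $f,g,k\in\Q$ of mean zero. None of the three factors vanishes identically, so this is a contradiction.

Hence $P_n=P_n^c$ for all $n$. Compactly supported distributions are determined by their moments, so $\oplus=\oplus_c$. The identities $P_n=P_n^c$ hold on $\V\times\V$ and both sides are continuous on $L^n\times L^n$. They therefore hold for all bounded measurable $f,g$, which is the last assertion of the theorem. \qed

\paragraph{Remark:} The first possible obstruction, $h=3$, occurs at the seventh moment. Seven is also the first order at which $t$-free cumulants fail to exist \cite{BGL}.

\subsection{The multiplicative operation}

Let $\Q_+$ be the set of $f\in\Q$ which are bounded below by a positive constant. For $f,g\in\Q_+$ put
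\[
f\otimes g:=\lambda\big(A^{1/2}BA^{1/2}\big).
\]
A multiplicative $c$-convolution was suggested in \cite{MP} and constructed in \cite{Mergny}. The MKT of $\mu\otimes_c\nu$ is the law of $XY$, where $X$ and $Y$ are independent and follow the MKTs of $\mu$ and $\nu$. For $c=0$ and $c=\infty$, we let $\otimes_c$ be the classical and the free multiplicative convolution.

\begin{theorem}\label{th:mult}
For any non-commutative copula, $\otimes$ is associative on $\Q_+$ if and only if $\oplus$ is associative on $\Q$. In that case, with the same $c_I$ as in Theorem \ref{th:main},
\[
f\otimes g=fg\ \text{ a.e. on }S,\qquad(f\otimes g)_I=f_I\otimes_{c_I}g_I\ \text{ for each block }I .
\]
\end{theorem}

\begin{proof}
By Weyl's inequality, $(1+tf)\otimes(1+tg)=1+t(f\oplus g)+O(t^2)$ in sup norm as $t\downarrow0$, uniformly on bounded subsets of $\Q$. Applying this twice to a triple product, we see that associativity of $\otimes$ implies that of $\oplus$.

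Suppose now that $\oplus$ is associative. It suffices to prove the stated formulas, since they define an associative operation. The first paragraph of the proof of Proposition \ref{prop:blocks} applies to $A^{1/2}BA^{1/2}$, with $fg$ in place of $f+g$. So we may consider a single block, with $\oplus=\oplus_c$. Let $\det T=\exp\tau(\log|T|)$ be the Fuglede-Kadison determinant, which is multiplicative \cite{FuK}. For real $z>\|A\|\|B\|$,
\[
\det(z-A^{1/2}BA^{1/2})=\det A\cdot\det(zA^{-1}-B).
\]
The function $-z/f$ belongs to $\Q$, and $\lambda(B-zA^{-1})=(-z/f)\oplus_cg$. So $\otimes$ is determined by $\oplus$, which settles the cases $c=0$ and $c=\infty$.

For $0<c<\infty$, let $X,X',Y$ be independent and follow the MKTs of the laws of $f,1/f,g$. Equation \eqref{eq:MK} gives $\det(zA^{-1}-B)^{-c}=\E(zX'-Y)^{-c}$. For a fixed value $y$ of $Y$, it also gives
\[
\E(zX'-y)^{-c}=\exp\Big(-c\int_0^1\log(z/f-y)\Big)=(\det A)^c\;\E(z-yX)^{-c}.
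\]
Therefore $\det(z-A^{1/2}BA^{1/2})^{-c}=\E(z-XY)^{-c}$ for large $z$. Expanding in $1/z$ shows that the MKT of $f\otimes g$ is the law of $XY$.
\end{proof}

\section{Conclusion and further questions}

For a fixed pair of uniform self-adjoint elements in a tracial algebra, an associative addition of spectra is determined by a closed subset of $[0,1]$ and one parameter $c$ for each complementary interval. The same data govern the product. The parameter, first introduced as a limit of $N\beta/2$, is recovered from the size of the commutators through \eqref{eq:comm}. We end with some points which our arguments do not settle.
\begin{itemize}
\item Theorem \ref{th:main} says which operations can occur, and it does not construct pairs. Direct sums of independent, free and equal pairs realize every ordinal sum with $c_I\in\{0,\infty\}$. Realizing $0<c<\infty$ is a form of the question on $c$-independence in \cite{MP}, which we neither treat nor use.
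\item A block with $c=0$ is an independent pair, by \eqref{eq:comm}. We have not determined whether a block with $c=\infty$ must be a free pair, since the operation only sees symmetrized mixed moments.
\item The trace property is used throughout, in particular in \eqref{eq:ward}. The same question can be asked for one pair in a non-tracial state.
\item By Theorem \ref{th:matrix}, a unitary matrix of size $N\ge4$ with entries of constant modulus never gives an associative operation. It would be interesting to know how small the failure of associativity can be as a function of $N$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Frank} M. J. Frank. Associativity in a class of operations on spaces of distribution functions. \emph{Aequationes Math.} 12:121--144, 1975.
\bibitem{Speicher} R. Speicher. On universal products. In \emph{Free Probability Theory}, Fields Inst. Commun. 12, 1997.
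\bibitem{Muraki} N. Muraki. The five independences as natural products. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 6, 2003.
\bibitem{BGL} F. Benaych-Georges and T. L\'evy. A continuous semigroup of notions of independence between the classical and the free one. \emph{Ann. Probab.} 39, 2011.
\bibitem{MP} P. Mergny and M. Potters. Rank one HCIZ at high temperature: interpolating between classical and free convolutions. \emph{SciPost Phys.} 12:022, 2022. arXiv:2101.01810.
\bibitem{BGCG} F. Benaych-Georges, C. Cuenca and V. Gorin. Matrix addition and the Dunkl transform at high temperature. \emph{Comm. Math. Phys.} 394:735--795, 2022.
\bibitem{Mergny} P. Mergny. Stability of the Markov-Krein transform under classical convolutions. arXiv:2610.18436, 2026.
\bibitem{FK} T. Fack and H. Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. \emph{Pacific J. Math.} 123, 1986.
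\bibitem{LR} A. Lijoi and E. Regazzini. Means of a Dirichlet process and multiple hypergeometric functions. \emph{Ann. Probab.} 32:1469--1495, 2004.
\bibitem{Lazard} M. Lazard. Sur les groupes de Lie formels \`a un param\`etre. \emph{Bull. Soc. Math. France} 83, 1955.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{Mattner} L. Mattner. What are cumulants? \emph{Doc. Math.} 4, 1999.
\bibitem{NTT} F. Nakano, H. D. Trinh and K. D. Trinh. Classical beta ensembles and related eigenvalues processes at high temperature and the Markov-Krein transform. \emph{J. Math. Phys.} 66, 2025.
\bibitem{CNW} H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. \emph{Potential Anal.} 56, 2022.
\bibitem{Biane} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46, 1997.
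\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{FuK} B. Fuglede and R. V. Kadison. Determinant theory in finite factors. \emph{Ann. of Math.} 55, 1952.
\end{thebibliography}

\end{document}
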